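\documentclass[12pt]{iopart}

\usepackage{iopams}
\usepackage{cite}

\begin{document}

\title[Parity effect in the Landauer conductance]{Imaginary zeros of the largest $\beta$-Wishart-Laguerre eigenvalue distribution and a parity effect in the Landauer conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continued to imaginary argument, the distribution function of the largest $\beta$-Wishart-Laguerre eigenvalue gives the characteristic function of the Landauer conductance of a chaotic cavity. We ask when this characteristic function has a real zero. For positive integer $\beta$ and non-negative integer Laguerre parameter $a$, we prove that it has one if and only if $a=0$ and the matrix size $n$ is odd. The parity effect extends to the trace of the symmetric Jacobi ensemble at every real $\beta>0$: its centred characteristic function is strictly positive for even $n$, and has infinitely many real zeros, all simple, for odd $n$. For this ensemble with fixed parameters and $n\to\infty$, we find a transition at Fourier variable $\lambda_c\beta n$, where $\lambda_c\approx1.32549$. For even $n$ the Gaussian rate of decay ends there, and for odd $n$ the zeros begin there. We compute the rate and the density of zeros beyond it. The symmetric case is treated by reading the Selberg integral recursion as a diffusion equation on a circle.
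\end{abstract}

\section{Introduction}

The Landauer conductance of a chaotic cavity is among the most thoroughly studied linear statistics of random matrix theory~\cite{Beenakker1997,Forrester2010}. For wide leads its fluctuations are Gaussian, and its large deviations are known from a Coulomb gas calculation~\cite{VMB2008}. For a finite number of channels, exact results are usually reached through the Fourier-Laplace transform~\cite{KSS2009,KP2010}, which is essentially the cumulative distribution function (CDF) of the largest Wishart-Laguerre eigenvalue~\cite{Vivo2011}. Forrester and Kumar~\cite{FK2019,FK2022} showed that for integer parameters this CDF is a finite sum of exponentials with polynomial coefficients, and computed it by a recursion. On the imaginary axis, where the sum gives the characteristic function of the conductance, its terms oscillate and cancel heavily. Even with all the coefficients in hand, it is not apparent whether the sum can vanish.

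The closest earlier work concerns $\beta=2$ and comes from numerical analysis. For identical leads the characteristic function is then a Hankel determinant for the weight $e^{itu}$ on $[-1,1]$, whose orthogonal polynomials are known as kissing polynomials. Celsus, Dea\~no, Huybrechs and Iserles~\cite{CDHI2022} proved that the determinants of even order have no real zeros, while those of odd order have infinitely many. Riemann-Hilbert analysis of the polynomials, by Dea\~no~\cite{Deano2014}, Celsus and Silva~\cite{CS2020}, and Barhoumi~\cite{Barhoumi2021} for Jacobi-type weights, revealed a transition when $t$ is proportional to the degree. These methods are tied to $\beta=2$. For other $\beta$, Guionnet, Kozlowski and Little~\cite{GKL2024} have obtained the asymptotics of oscillatory partition functions when $\beta$ is an even integer and the potential is a one-cut regular polynomial on an unbounded contour. They single out the lower bound on the integral as the main difficulty.

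Here we determine exactly when the characteristic function has a real zero, for the whole class of integer parameters treated in~\cite{FK2019}. For the symmetric Jacobi ensemble we allow any real $\beta>0$, and also find the large $n$ behaviour on both sides of the transition. The main observation is that in the symmetric case the recursion, taken along the imaginary axis, is a real parabolic equation on a circle. Such an equation cannot create zeros and obeys a maximum principle, and this supplies lower bounds for the oscillatory integral.

We first state the results and discuss their meaning for quantum transport. We then derive the diffusion equation and deduce the parity effect. The remaining integer cases are settled next by an arithmetic argument, after which we turn to a large number of channels. We close with a summary and the cases left open.

\section{Zeros of the characteristic function of the Landauer conductance}

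Let the transmission eigenvalues $0<T_1,\dots,T_n<1$ have a joint probability density function (PDF) proportional to
\begin{equation}
\label{jac}
\prod_{l=1}^n T_l^a(1-T_l)^b\prod_{1\le j<k\le n}|T_k-T_j|^\beta ,
\end{equation}
with $a,b>-1$ and $\beta>0$. We write $\tau=\beta/2$ throughout. The conductance is $g=T_1+\dots+T_n$, and its characteristic function is $\chi(k)=\langle e^{ikg}\rangle$. A cavity with two ideal leads carrying $n_1$ and $n_2$ channels corresponds to~\cite{Beenakker1997}
\[
n=\min(n_1,n_2),\qquad a=\tau(|n_1-n_2|+1)-1,\qquad b=0 .
\]
Let $Q(x)$ be the CDF of the largest of $n$ eigenvalues in the $\beta$-Wishart-Laguerre ensemble with weight $x^ae^{-\tau x}$. Scaling the eigenvalues by $x$ shows that, for $b=0$,
\begin{equation}
\label{Qchi}
Q(x)\propto x^{\gamma_n(a)}\chi(i\tau x),\qquad \gamma_n(a)=n(a+1)+\tau n(n-1).
\end{equation}
The real zeros of $\chi$ therefore correspond to the non-zero imaginary zeros of $Q$.

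\medskip
\noindent{\bf Theorem 1.} {\it Let $\beta$ be a positive integer, $a$ a non-negative integer, and $b=0$. Then $\chi$ has a real zero if and only if $a=0$ and $n$ is odd.}
\medskip

Thus for $\beta=2$ there are zeros exactly when $n_1=n_2$ is odd, and for $\beta=4$ there are never any. For $\beta=1$ with $n_1-n_2$ odd, there are zeros exactly when $|n_1-n_2|=1$ and the smaller channel number is odd.

The case $a=0$ belongs to the symmetric family $a=b$, for which the centred characteristic function
\begin{equation}
\label{Fdef}
F(t)=e^{-int}\chi(2t)=\langle e^{it(2g-n)}\rangle
\end{equation}
is real and even. Here no integrality is needed.

\medskip
\noindent{\bf Theorem 2.} {\it Let $\beta>0$ and $a=b>-1$. If $n$ is even, then $F(t)>0$ for all real $t$. If $n$ is odd, then all real zeros of $F$ are simple, and their number in $[0,t]$ is $t/\pi+O(\log t)$ as $t\to\infty$.}
\medskip

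For example, when $a=b=0$ and $n$ is even, all the Fourier coefficients $\chi(2\pi j)=F(\pi j)$ of the PDF of $g$ modulo $1$ are positive. This PDF is therefore largest at the integers and nowhere else. In this weak sense the conductance prefers quantised values, for every $\beta$ and every even $n$.

To describe large $n$ we set $t=\tau n\lambda$, that is $k=\beta n\lambda$, and abbreviate $s=\sin\theta$, $c=\cos\theta$. For $\lambda>0$ and $\mu\ge0$ define
\begin{equation}
\label{Vp}
V(\theta)=\sqrt{(\lambda c-2s)^2+\mu s^2},\qquad p(\theta)=\frac{V(\theta)-\lambda+2sc}{2s^2}.
\end{equation}
Let $\lambda_c\approx1.32549$ be the positive root of
\begin{equation}
\label{lc}
2\log\frac{2+\sqrt{\lambda^2+4}}{\lambda}-\sqrt{\lambda^2+4}=0 .
\end{equation}
It is twice the Laplace limit of Kepler's equation. For $\lambda\le\lambda_c$ we put $\mu(\lambda)=0$. For $\lambda>\lambda_c$, we show below that there is a unique $\mu=\mu(\lambda)>0$ such that
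\begin{equation}
\label{period}
\int_0^\pi p(\theta)\,d\theta=0 .
\end{equation}
With this choice of $\mu$, set
\begin{equation}
\label{fdef}
f(\lambda)=\frac{\lambda^2}{8}-\int_0^\lambda\frac{\mu(x)}{4x}\,dx,\qquad
\Omega(\lambda)=\int_0^\pi\frac{d\theta}{V(\theta)},
\end{equation}
the latter for $\lambda>\lambda_c$.

\medskip
\noindent{\bf Theorem 3.} {\it Fix $\beta>0$ and $a=b>-1$.

(i) For each $\lambda>0$, as $n\to\infty$ through even values,
\begin{equation}
\label{rate}
\frac{1}{\tau n^2}\log F(\tau n\lambda)\to-f(\lambda).
\end{equation}

(ii) If $0<\lambda_1<\lambda_c$, then $F$ has no zero in $[0,\tau n\lambda_1]$ for all sufficiently large odd $n$.

(iii) If $\lambda_c<\lambda_1<\lambda_2$, then as $n\to\infty$ through odd values the number of zeros of $F$ in $[\tau n\lambda_1,\tau n\lambda_2]$ is}
\begin{equation}
\label{count}
\tau n\int_{\lambda_1}^{\lambda_2}\frac{d\lambda}{\lambda\,\Omega(\lambda)}+O(1).
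\end{equation}

The value $f=\lambda^2/8$ corresponds to $e^{-k^2/(16\beta)}$, the Gaussian with the universal variance $1/(8\beta)$. For even $n$ this rate holds precisely up to $k=\lambda_c\beta n$, and the decay is slower afterwards. For odd $n$, parts (ii) and (iii) show that the first positive zero of $\chi$ is asymptotic to $\lambda_c\beta n$.

The constant $\lambda_c$ was found for $\beta=2$ in~\cite{Deano2014}. In the variable $i\cot\theta$, the function $-V^2/4$ gives the spectral curve of~\cite{CS2020}, and~(\ref{period}) plays the part of the Boutroux condition there. What is new in Theorem~3 is that these objects govern every $\beta>0$.

\section{The recursion as a diffusion equation}
\label{sec:diff}

In this section $a=b$. The variables $u_l=2T_l-1$ have a PDF $\mathcal P$ proportional to $\prod_l(1-u_l^2)^a\prod_{j<k}|u_k-u_j|^\beta$. With $S=u_1+\dots+u_n$, we introduce the auxiliary function
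\begin{equation}
\label{hdef}
h(\theta,t)=\Big\langle e^{itS}\prod_{l=1}^n(\cos\theta+iu_l\sin\theta)\Big\rangle .
\end{equation}
It is entire in both variables. For real arguments it is real, by the symmetry $u\mapsto-u$, and $|h|\le1$. Primes will denote derivatives with respect to $\theta$. From the definition,
\begin{equation}
\label{hF}
\fl\qquad h(\theta+\pi,t)=(-1)^nh(\theta,t),\qquad h(0,t)=F(t),\qquad h'(0,t)=\frac{dF}{dt}.
\end{equation}
We claim that
\begin{equation}
\label{pde}
\fl\qquad t\,\partial_th=\mathcal Lh,\qquad
\mathcal Lh=\tau s^2h''+\big[t-\tau(2n+\sigma)sc\big]h'-\tau n(n+\sigma)s^2h,
\end{equation}
where $\sigma=2(a+1)/\tau-2>-2$.

To derive this we use Aomoto's integration by parts~\cite{Aomoto1987}. Let $\Pi=\prod_l(y-u_l)$ and $\varphi(u)=(1-u^2)/(y-u)$. The function $\varphi(u_l)\Pi e^{zS}\mathcal P$ is absolutely continuous in $u_l$ and vanishes at $u_l=\pm1$. Its $u_l$ derivative is integrable over the cube, and so integrates to zero. Since $\Pi/(y-u_l)$ does not depend on $u_l$, summing over $l$ gives
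\[
\fl\Big\langle e^{zS}\Pi\Big[z\sum_l\varphi(u_l)-2(a+1)\sum_l\frac{u_l}{y-u_l}+\beta\sum_{j<k}\frac{\varphi(u_j)-\varphi(u_k)}{u_j-u_k}\Big]\Big\rangle=0 .
\]
Now $\varphi(u)=(1-y^2)/(y-u)+y+u$, so that $R(y,z)=\langle e^{zS}\Pi\rangle$ satisfies
\begin{eqnarray}
\nonumber
&&z\partial_zR+z\big[(1-y^2)\partial_yR+nyR\big]-2(a+1)\big[y\partial_yR-nR\big]\\
\label{Req}
&&\qquad+\tau\big[(1-y^2)\partial_y^2R+n(n-1)R\big]=0 .
\end{eqnarray}
The substitution $h=(-i\sin\theta)^nR(i\cot\theta,it)$ turns this into~(\ref{pde}).

Equation~(\ref{Req}) is not new. It is the generating function form of the differential-difference equation used in~\cite{FK2019,FK2022}, and a case of the quantum Painlev\'e V equation~\cite{Nagoya2011}. What matters here is that~(\ref{pde}) is real, with a non-negative diffusion coefficient.

At $z=0$, equation~(\ref{Req}) identifies $R$ as the monic Jacobi polynomial with both parameters equal to $\sigma/2$. Its zeros $y_1,\dots,y_n$ are simple, lie in $(-1,1)$, and are symmetric about the origin. Hence
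\begin{equation}
\label{h0}
h_0(\theta):=h(\theta,0)=\prod_{j=1}^n(c+iy_js)
\end{equation}
has no real zero for even $n$. For odd $n$ its only real zero modulo $\pi$ is a simple one at $\pi/2$.

We next show that this remains so for $t>0$, apart from the position of the zero. For uniformly parabolic equations this is Sturm's principle; see~\cite{Angenent1988}. Our equation degenerates at $\theta=0$, the very point of interest, so we give a proof by adapting the usual Hermite polynomial argument.

Fix $t_*>0$. The function $h(\cdot,t_*)$ is not identically zero, since otherwise~(\ref{pde}) would make all $t$ derivatives vanish at $t_*$, giving $h\equiv0$. Let $\theta_*$ be a real zero of multiplicity $d$. In the variables $\eta=t-t_*$ and $\xi=\theta-\theta_*+\eta$, equation~(\ref{pde}) reads
\[
\partial_\eta h=\frac{\tau}{t_*+\eta}\Big[s^2\partial_\xi^2h-(2n+\sigma)sc\,\partial_\xi h-n(n+\sigma)s^2h\Big],
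\]
with $s=\sin(\theta_*+\xi-\eta)$. Give $\eta$ weight $2$ and $\xi$ weight $r$, where $r=1$ if $\sin\theta_*\ne0$ and $r=3$ otherwise. On expanding the coefficients, the only terms which lower the weight by as much as $2$ are $\partial_\eta$ and $\kappa\eta^{r-1}\partial_\xi^2$. Here $\kappa=\tau\sin^2\theta_*/t_*$ if $r=1$, and $\kappa=\tau/t_*$ if $r=3$.

The part $h_*$ of lowest weight in the Taylor series of $h$ is therefore a non-zero polynomial solution of $\partial_\eta h_*=\kappa\eta^{r-1}\partial_\xi^2h_*$. Such a solution is determined by its value at $\eta=0$. That value is thus non-zero, and so it is the leading term $C\xi^d$ of $h(\cdot,t_*)$. Because $r$ is odd, for $\eta<0$ we obtain
\[
\fl\qquad h_*=C\exp\Big(\frac{\kappa\eta^r}{r}\partial_\xi^2\Big)\xi^d=C\ell^d\,{\rm He}_d(\xi/\ell),\qquad \ell^2=\frac{2\kappa|\eta|^r}{r},
\]
with ${\rm He}_d$ the monic Hermite polynomial. Consequently $\ell^{-d}h\to C\,{\rm He}_d(x)$ at $\xi=\ell x$ as $\eta\uparrow0$. Since ${\rm He}_d$ has $d$ simple real zeros, $h(\cdot,t)$ has at least $d$ real zeros near $\theta_*$ for $t$ slightly below $t_*$.

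Let $N(t)$ count the real zeros of $h(\cdot,t)$ modulo $\pi$, with multiplicity. By Hurwitz's theorem $N$ is upper semicontinuous, so the set $\{t\ge0:N(t)>N(0)\}$ is closed. By the previous paragraph it has no least element. It is therefore empty. For even $n$ this gives
\begin{equation}
\label{pos}
h(\theta,t)>0\qquad(\theta\in\mathbb R,\ t\ge0),
\end{equation}
and the first part of Theorem~2 follows on setting $\theta=0$.

For odd $n$, antiperiodicity forces $N(t)=1$. The zeros are then $\zeta(t)+\pi\mathbb Z$ for a smooth function $\zeta$ with $\zeta(0)=\pi/2$, and $h>0$ on $(\zeta-\pi,\zeta)$. By~(\ref{hF}), $F(t)=0$ exactly when $\zeta(t)\in\pi\mathbb Z$, and such a zero of $F$ is simple. Moreover $\partial_th=h'$ when $s=0$, so that
\begin{equation}
\label{cross}
\frac{d\zeta}{dt}=-1\qquad\mbox{whenever }\zeta\in\pi\mathbb Z .
\end{equation}
The number of zeros of $F$ in $[t_1,t_2]$ thus differs by at most $1$ from $[\zeta(t_1)-\zeta(t_2)]/\pi$.

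To follow $\zeta$ we need an elementary estimate. For any $\theta_1$, the function $h$ equals $\cos^n(\theta-\theta_1)$ times a polynomial of degree at most $n$ in $\tan(\theta-\theta_1)$. Markov's inequality on $[0,\tan(1/n)]$, together with $\cos^n(1/n)\ge1/2$, gives
\begin{equation}
\label{markov}
|h'(\theta_1,t)|\le4n^3\max_{\theta_1\le\theta\le\theta_1+1/n}|h(\theta,t)| .
\end{equation}
Let $w$ be a multiple of $he^{-n\psi}$, with $\psi$ real, $\pi$-periodic and $|\psi'|\le K$, and write $\|w\|=\max_\theta|w|$. Then $|w'|\le(4e^Kn^3+Kn)\|w\|$, so $|w|\ge\|w\|/2$ on an interval of length of order $n^{-3}$. Hence
\begin{equation}
\label{mass}
\int_0^\pi|w(\theta)\sin(\theta-\zeta)|\,d\theta\ge C_Kn^{-6}\|w\|,
\end{equation}
where $C_K>0$ depends only on $K$.

Now fix an odd $n$ and let $M(t)=\int_0^\pi he^{i\theta}d\theta$. The integrand is $\pi$-periodic, so we may integrate over $(\zeta-\pi,\zeta)$ instead. Then~(\ref{mass}) with $\psi=0$ gives $-{\rm Im}(e^{-i\zeta}M)\ge C_0n^{-6}\|h\|$. It follows that $\|h\|=O(|M|)$, and that a continuous branch of $\arg M$ stays in $(\zeta-\pi,\zeta)$. Integration by parts in~(\ref{pde}) gives $dM/dt=-iM+O(\|h\|/t)$. Hence $\arg M=-t+O(\log t)$, and the same holds for $\zeta$. This completes the proof of Theorem~2.

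\section{Exact criterion for integer parameters}

We now prove Theorem~1. The case $a=0$ is contained in Theorem~2, so let $b=0$ and let $a,\beta$ be positive integers. Denote by $Z(z)$ the integral of $e^{-zg}$ against~(\ref{jac}), a positive multiple of $\chi(iz)$. The structure found in~\cite{FK2019} takes the form
\begin{equation}
\label{Zexp}
Z(z)=\sum_{j=0}^nA_j(z)e^{-jz},\qquad A_j\in\mathbb Q[1/z].
\end{equation}
As shown in Appendix~A, $A_0$ is a non-zero monomial, and as $|z|\to\infty$
\begin{equation}
\label{ratio}
|A_{j+1}(z)/A_j(z)|\sim\rho_j|z|^{e_j}\qquad(0\le j<n),
\end{equation}
where
\[
\fl\qquad e_j=a+\beta(n-1-2j),\qquad
\rho_j=\frac{\Gamma((j+1)\tau)\,\Gamma(1+j\tau)}{\Gamma((n-j)\tau)\,\Gamma(a+1+(n-j-1)\tau)} .
\]
Consider the two polynomials in an indeterminate $E$,
\begin{equation}
\label{two}
\sum_{j=0}^nA_j(z)E^j,\qquad\sum_{j=0}^nA_j(-z)E^{n-j}.
\end{equation}
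We first show that their resultant, an element of $\mathbb Q[1/z]$, is not identically zero.

The exponents $e_j$ are strictly decreasing. By the Newton polygon rule, the $n$ roots of the first polynomial have moduli asymptotic to $\rho_j^{-1}|z|^{-e_j}$, and those of the second to $\rho_l|z|^{e_l}$, with $0\le j,l<n$. A common root for all large $z$ would thus require $e_j+e_l=0$ and $\rho_j\rho_l=1$ for some $j$ and $l$.

The first condition says that $a=\beta r$ with $r=j+l+1-n$, and $r\ge1$ because $a>0$. Put $\Phi(x)=\Gamma(x+r\tau)/\Gamma(x)$. This is strictly increasing for $x>0$, since $\Gamma$ is strictly log-convex. Using $n-l=j+1-r$ and $n-j=l+1-r$, we find
\begin{equation}
\rho_j\rho_l=\frac{\Phi((j+1-r)\tau)}{\Phi(1+j\tau)}\cdot\frac{\Phi((l+1-r)\tau)}{\Phi(1+l\tau)}<1 .
\end{equation}
The second condition fails, so the resultant is not identically zero.

Suppose now that $Z(z_0)=0$ with $z_0$ purely imaginary. Then $z_0\ne0$, and $Z(-z_0)=0$ by complex conjugation. At $z=z_0$ the polynomials~(\ref{two}) have the common root $E=e^{-z_0}$. The resultant vanishes there, so $z_0$ is algebraic. The first polynomial then has algebraic coefficients, with $A_0(z_0)\ne0$, so its root $e^{-z_0}$ is algebraic too. This contradicts the Hermite-Lindemann theorem, according to which $e^z$ is transcendental for every algebraic $z\ne0$. Theorem~1 follows.

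We note that transcendence has been used before to exclude zeros at special frequencies, for $\beta=2$ and $a=b=0$; see~\cite{Majidian2014}.

\section{Large number of channels}

We return to $a=b$ and prove Theorem~3. With $t=\tau n\lambda$ we have $t\partial_t=\lambda\partial_\lambda$, and for a smooth function $G(\theta)$,
\begin{equation}
\label{wkb}
\fl\qquad e^{-nG}\mathcal Le^{nG}=\tau n^2H(\theta,G')+\tau n\big(s^2G''-\sigma scG'-\sigma s^2\big),
\end{equation}
where
\[
H(\theta,x)=s^2x^2+(\lambda-2sc)x-s^2 .
\]
We write $H_x$ for $\partial H/\partial x$. The function $p$ in~(\ref{Vp}) satisfies
\begin{equation}
\label{HJ}
H(\theta,p)=-\varepsilon,\qquad H_x(\theta,p)=V,\qquad\varepsilon=(\lambda^2-\mu)/4 .
\end{equation}
Near $s=0$ it can be written as $2(s^2-\varepsilon)/(V+\lambda-2sc)$. It is thus continuous and $\pi$-periodic, and smooth when $\mu>0$.

For $\mu=0$ everything is explicit. Put $\theta_0=\arctan(\lambda/2)$ and
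\[
\fl\qquad v=\lambda c-2s=-\sqrt{\lambda^2+4}\,\sin(\theta-\theta_0),\qquad
\Psi(\theta)=\log(1+c)-\frac\lambda2\tan\frac\theta2 .
\]
Then $p=\Psi'$ on $(\theta_0-\pi,\theta_0)$, and on the whole of $(-\pi,\pi)$
\begin{equation}
\label{quad}
H(\theta,\Psi'+x)=-\lambda^2/4+vx+s^2x^2 .
\end{equation}
For $0<\theta<\pi$ define
\begin{equation}
\label{Ddef}
D(\theta)=\Psi(\theta)-\Psi(\theta-\pi)=2\log\cot\frac\theta2-\frac\lambda s .
\end{equation}
We have $D'=v/s^2$. For $\lambda>0$, the function $D$ tends to $-\infty$ at both ends and has its maximum at $\theta_0$. This maximum is the left side of~(\ref{lc}), and it decreases strictly with $\lambda$. It is also the value of $\int_0^\pi p\,d\theta$ at $\mu=0$.

Since $\partial p/\partial\mu=1/(4V)$, the integral $\int_0^\pi p\,d\theta$ increases strictly to infinity with $\mu$. So~(\ref{period}) has a unique positive solution exactly when $\lambda>\lambda_c$. The function $\mu(\lambda)$ is continuous, and smooth for $\lambda>\lambda_c$. From now on $\mu=\mu(\lambda)$, so that $\varepsilon(\lambda)=\lambda\,df/d\lambda$.

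\medskip
\noindent{\it Even $n$.} We compare $h$ with periodic solutions of the Hamilton-Jacobi equation~(\ref{HJ}), in the manner of the perturbed test function method~\cite{Evans1989}. For each $\lambda>0$ we need two continuous, piecewise smooth, $\pi$-periodic functions $\psi_\pm$ with $H(\theta,\psi_\pm')=-\varepsilon(\lambda)$, such that $\psi_+'$ can only jump upwards and $\psi_-'$ only downwards.

For $\lambda>\lambda_c$ we take $\psi_\pm=\int_0^\theta p$. For $\lambda\le\lambda_c$, let $\theta_-\le\theta_0\le\theta_+$ be the zeros of $D$, and let $\psi_\pm$ be the periodic extension of $\Psi$ from $[\theta_\pm-\pi,\theta_\pm]$. The jump of $\psi_\pm'$ is $-D'(\theta_\pm)$, which has the required sign. For $\lambda$ in a compact subset of $(0,\infty)$ there is a uniform bound $|\psi_\pm'|\le K$.

Freeze $\psi_+$ at a value $\lambda_0$, and let $\lambda$ range over $[\lambda_0,\lambda_0+\delta]$. By~(\ref{pos}) we may define $Y(t)=\min_\theta(\log h-n\psi_+)$. The minimum cannot occur at an upward jump of $\psi_+'$. At a minimiser we thus have $(\log h)'=n\psi_+'$ and $(\log h)''\ge n\psi_+''$, the last derivative being one-sided if necessary. The function $Y$ is locally Lipschitz, and where it is differentiable its derivative equals $\partial_t\log h$ at a minimiser. By~(\ref{pde}) and~(\ref{wkb}),
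\[
t\frac{dY}{dt}\ge-\tau n^2\big[\varepsilon(\lambda_0)+K\delta\big]-O(n)
\]
almost everywhere. Also $Y=\log\min_\theta h+O(n)$. Using $\psi_-$ gives the corresponding upper bound for $\log\max_\theta h$.

Fix $0<\lambda_1<\lambda$, and add these bounds over a partition of $[\lambda_1,\lambda]$. Letting $n\to\infty$ and then refining the partition, we obtain
\begin{eqnarray*}
\fl\qquad\log\min_\theta h(\theta,\tau n\lambda)&\ge&\log\min_\theta h(\theta,\tau n\lambda_1)-\tau n^2\big[f(\lambda)-f(\lambda_1)+o(1)\big],\\
\fl\qquad\log\max_\theta h(\theta,\tau n\lambda)&\le&\log\max_\theta h(\theta,\tau n\lambda_1)-\tau n^2\big[f(\lambda)-f(\lambda_1)+o(1)\big].
\end{eqnarray*}

It remains to control $h$ at $\lambda_1$. From above we have $h\le1$. For a lower bound, note that $q_0=h_0'/h_0$ satisfies $|q_0|\le n|\tan\theta|$ by~(\ref{h0}). At an extremum of $q_0$ with $|\tan\theta|>1$, equation~(\ref{pde}) at $t=0$ gives $q_0^2-(2n+\sigma)q_0\cot\theta=n(n+\sigma)$. Together these show that $|q_0|\le K_0n$ everywhere, with $K_0$ independent of $n$. In particular $h_0\ge e^{-\pi K_0n}$.

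At a minimiser of $h/h_0$, equation~(\ref{pde}) gives $t\partial_t\log h\ge\mathcal Lh_0/h_0=tq_0$. Therefore $h\ge e^{-K_0n(t+\pi)}$, and so
\[
\log\min_\theta h(\theta,\tau n\lambda_1)\ge-\tau n^2K_0\lambda_1-O(n).
\]
Since $F$ lies between $\min_\theta h$ and $\max_\theta h$, letting $\lambda_1\to0$ proves~(\ref{rate}).

\medskip
\noindent{\it Odd $n$, below the transition.} Fix $\lambda_1<\lambda_c$ and put $\alpha=\arctan(\lambda_c/2)$. By~(\ref{cross}), $\zeta$ never reaches $\pi$. It suffices to show that, for large $n$, it does not reach $\alpha$ while $0\le\lambda\le\lambda_1$. For these $\lambda$ and for $\alpha-\pi\le\theta\le\alpha$, the function
\[
G=\Psi-\delta\tan\frac{\theta-\theta_0}{2}
\]
is smooth in $(\theta,\lambda)$. By~(\ref{quad}),
\[
H(\theta,G')=-\frac{\lambda^2}{4}+\delta\sqrt{\lambda^2+4}\,\tan\frac{\theta-\theta_0}{2}+O(\delta^2),
\]
and this may be differentiated in $\theta$. Furthermore $v(\alpha)<0$ and $D(\alpha)=(\lambda_c-\lambda)/\sin\alpha>0$. We can thus fix $\delta>0$ so small that, throughout the stated range,
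\begin{equation}
\label{three}
\fl\qquad\frac{d}{d\theta}H(\theta,G')\ge\frac\delta2,\qquad H_x(\alpha,G'(\alpha))\le-\delta,\qquad G(\alpha)-G(\alpha-\pi)\ge\delta .
\end{equation}

Let $\phi=(\alpha-\theta)e^{nG}$. A direct calculation gives
\[
\Lambda:=\frac{\mathcal L\phi-t\partial_t\phi}{\phi}=\tau n^2H(\theta,G')+nB+\frac{\tau nJ}{\alpha-\theta},
\]
where $B$ is smooth and independent of $n$, and $J=-H_x(\theta,G')+\sigma sc/n$. The $\theta$ derivative of the last term is $\tau n[J(\alpha)(\alpha-\theta)^{-2}+O(1)]$. By~(\ref{three}), for large $n$ we therefore have $\Lambda'>0$ on $[\alpha-\pi,\alpha)$.

Suppose that $\zeta$ first reaches $\alpha$ at a time $t_1\le\tau n\lambda_1$. For $0\le t<t_1$, the ratio $w=h/\phi$ is positive on $(\zeta-\pi,\alpha)$. Its logarithmic derivative $q=w'/w$ tends to $+\infty$ at both ends, locally uniformly in $t$. Equation~(\ref{pde}) becomes
\begin{equation}
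\label{ric}
t\,\partial_t\log w=\tau s^2(q'+q^2)+\tilde Bq+\Lambda,
\end{equation}
with $\tilde B$ smooth for $\theta<\alpha$. Differentiating in $\theta$ shows that
\begin{equation}
\label{touch}
t\,\partial_tq\ge\Lambda'>0\qquad\mbox{wherever } q=q'=0,\ q''\ge0 .
\end{equation}

We claim that $q>0$. At $t=0$, suppose that $q$ has a first zero $\theta_1$ and a last zero $\theta_2$. Then $q'(\theta_1)\le0\le q'(\theta_2)$, and~(\ref{ric}) gives $\Lambda(\theta_1)\ge0\ge\Lambda(\theta_2)$. This forces $\theta_1=\theta_2$. The zero is then a minimum of $q$, which contradicts~(\ref{touch}) at $t=0$. If $\min_\theta q$ first vanished at some time in $(0,t_1)$, we would have $\partial_tq\le0$ at the minimiser, again contradicting~(\ref{touch}). This proves the claim.

Letting $t\uparrow t_1$, we find that $w(\cdot,t_1)$ is non-decreasing on $(\alpha-\pi,\alpha)$. It is thus bounded by its limit $|h'(\alpha,t_1)|e^{-nG(\alpha)}$ at $\alpha$. By antiperiodicity and the last inequality in~(\ref{three}),
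\[
|h(\theta,t_1)|\le Ce^{-\delta n}|h'(\alpha-\pi,t_1)|
\]
for $\alpha-\pi\le\theta\le\alpha-\pi+1/n$, with $C$ independent of $n$. The derivative on the right is not zero, so this contradicts~(\ref{markov}) for large $n$. Part (ii) follows.

\medskip
\noindent{\it Odd $n$, above the transition.} We refine the argument that closed section~\ref{sec:diff}. For $\lambda\in[\lambda_1,\lambda_2]$, the function $\psi=\int_0^\theta p$ is smooth in $(\theta,\lambda)$ and $\pi$-periodic, and $V>0$. Set $w=h\exp(\tau n^2f-n\psi)$. By~(\ref{wkb}) and~(\ref{HJ}) the terms of order $n^2$ cancel, leaving
\[
\lambda\,\partial_\lambda w=\tau s^2w''+\tau(nV-\sigma sc)w'+nBw ,
\]
where now $B=\tau(s^2\psi''-\sigma sc\psi'-\sigma s^2)-\lambda\partial_\lambda\psi$.

For a smooth complex function $U(\theta,\lambda)$ with $U(\theta+\pi,\lambda)=U(\theta,\lambda)+i\pi$, let $M(\lambda)=\int_0^\pi we^Ud\theta$. The integrand is $\pi$-periodic, and integration by parts gives $\lambda\,dM/d\lambda=\int_0^\pi we^U\mathcal E\,d\theta$, with
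\[
\fl\qquad\mathcal E=n\big(B-\tau V'-\tau VU'\big)+\lambda\partial_\lambda U+\tau e^{-U}\big[(s^2e^U)''+\sigma(sc\,e^U)'\big].
\]
We choose $U=\sum_{j=0}^6n^{-j}U_j$ to make $\mathcal E$ almost independent of $\theta$. For $0\le j\le6$, the coefficient of $n^{1-j}$ in $\mathcal E$ is $r_j-\tau VU_j'$. Here $r_0=B-\tau V'$ is real, and each later $r_j$ is a smooth $\pi$-periodic function determined by $U_0,\dots,U_{j-1}$. Define successively
\[
U_j=\int_0^\theta\frac{r_j-\omega_j}{\tau V}\,d\theta ,
\]
with the complex number $\omega_j(\lambda)$ fixed by $U_j(\pi,\lambda)=i\pi\delta_{j0}$. Then, uniformly in $\theta$ and $\lambda$,
\begin{equation}
\label{Eexp}
\fl\qquad\mathcal E=\sum_{j=0}^6n^{1-j}\omega_j+O(n^{-6}),\qquad{\rm Im}\,\omega_0=-\frac{\pi\tau}{\Omega},\qquad{\rm Im}\,U_0'=\frac{\pi}{\Omega V}.
\end{equation}

For large $n$, the phase $\Theta={\rm Im}\,U$ has derivative bounded below by a positive constant, and it increases by $\pi$ over a period. On $(\zeta-\pi,\zeta)$, where $w>0$, the quantity $\sin(\Theta(\zeta)-\Theta(\theta))$ is thus at least a fixed positive multiple of $|\sin(\theta-\zeta)|$. Since ${\rm Re}\,U$ is bounded, (\ref{mass}) gives
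\[
-{\rm Im}\big(e^{-i\Theta(\zeta)}M\big)\ge Cn^{-6}\|w\|,
\]
with $C>0$ independent of $n$ and $\lambda$.

This has two consequences. First, a continuous branch of $\arg M$ stays within $\pi$ of $\Theta(\zeta)$, and so equals $\zeta+O(1)$. Second, the remainder in~(\ref{Eexp}) contributes only $O(|M|)$ to $\lambda\,dM/d\lambda$, so that $\lambda\,d\log M/d\lambda=n\omega_0+O(1)$. Integrating the imaginary part yields
\[
\zeta(\tau n\lambda_1)-\zeta(\tau n\lambda_2)=\pi\tau n\int_{\lambda_1}^{\lambda_2}\frac{d\lambda}{\lambda\,\Omega(\lambda)}+O(1).
\]
By the remark following~(\ref{cross}) this gives~(\ref{count}), and Theorem~3 is proved.

\section{Summary and conclusion}

For positive integer $\beta$ and non-negative integer $a$, the characteristic function of the Landauer conductance vanishes somewhere on the real line exactly when $a=0$ and $n$ is odd. In the symmetric Jacobi ensemble the same parity effect holds for all $\beta>0$. Its origin is that the auxiliary function~(\ref{hdef}) is periodic for even $n$ and antiperiodic for odd $n$, and evolves by a diffusion. That diffusion also gives the large $n$ rate of decay for even $n$, and the onset and density of the zeros for odd $n$.

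Two cases are left open. For $\beta=1$ with $n_1-n_2$ even, the parameter $a$ is a half-integer and the ensemble is not symmetric, so neither of our arguments applies. We have also not described the zeros in a shrinking window around $\lambda_c$.

\appendix

\section{Leading coefficients in equation (\ref{Zexp})}

Here $b=0$, and $a,\beta$ are positive integers. The degrees of the polynomial coefficients were given in~\cite{FK2019}, and the leading coefficients are equivalent to those found in~\cite{FK2022}. We include a short derivation which treats even and odd $\beta$ together.

By symmetry, $Z(z)$ is $n!$ times the integral of $e^{-zg}P(T)$ over the simplex $\Sigma=\{1>T_1>\dots>T_n>0\}$, where $P=\prod_lT_l^a\prod_{j<k}(T_j-T_k)^\beta$ is a polynomial. The vertices of $\Sigma$ are ${\bf v}_j=(1,\dots,1,0,\dots,0)$, with $j$ ones. For generic ${\bf z}\in\mathbb C^n$ we have the elementary identity
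\begin{equation}
\label{brion}
\int_\Sigma e^{-{\bf z}\cdot T}dT=\sum_{j=0}^n\frac{e^{-{\bf z}\cdot{\bf v}_j}}{\prod_{k\ne j}{\bf z}\cdot({\bf v}_k-{\bf v}_j)},
\end{equation}
the simplest case of Brion's formula~\cite{Brion1988}. Apply $n!P(-\partial_{\bf z})$ and set ${\bf z}=(z,\dots,z)$. The factors in the denominators become $(k-j)z$, and~(\ref{Zexp}) follows.

When $z_1,\dots,z_j<0<z_{j+1},\dots,z_n$, the $j$th term of~(\ref{brion}) is the integral of $e^{-{\bf z}\cdot T}$ over the cone given by $1>T_1>\dots>T_j$ and $T_{j+1}>\dots>T_n>0$. Write $X_l=1-T_l$ for $l\le j$. It follows that $A_j(z)$ is obtained by integrating
\[
n!\,P\,\exp\Big(-\tilde z\sum_{l\le j}X_l-z\sum_{l>j}T_l\Big)
\]
over this cone for $z,\tilde z>0$, and then putting $\tilde z=-z$ in the resulting polynomial in $1/z$ and $1/\tilde z$.

The leading term for large $z$ comes from the part of $P$ of lowest degree in $X_1,\dots,X_j,T_{j+1},\dots,T_n$. This is $\prod_{l>j}T_l^a$ times the $\beta$th powers of the Vandermonde products of the two groups of variables. Its integral factorises, giving
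\begin{equation}
\label{lead}
\fl\qquad A_j(z)=\pm{n\choose j}W_j(0)\,W_{n-j}(a)\,z^{-\gamma_j(0)-\gamma_{n-j}(a)}\big(1+O(1/z)\big).
\end{equation}
Here $\gamma_j(a)$ is as in~(\ref{Qchi}), and by the Laguerre form of the Selberg integral~\cite{Forrester2010},
\[
\fl W_j(a)=\int_{(0,\infty)^j}\prod_{l}x_l^ae^{-x_l}\prod_{k<l}|x_k-x_l|^\beta\,dx
=\prod_{l=0}^{j-1}\frac{\Gamma(1+(l+1)\tau)\,\Gamma(a+1+l\tau)}{\Gamma(1+\tau)} .
\]
For $j=0$ there is no error term, because $P$ is homogeneous. Taking the quotient of consecutive cases of~(\ref{lead}) gives~(\ref{ratio}).

\section*{References}
\begin{thebibliography}{99}

\bibitem{Beenakker1997} Beenakker C W J 1997 Random-matrix theory of quantum transport {\it Rev. Mod. Phys.} {\bf 69} 731

\bibitem{Forrester2010} Forrester P J 2010 {\it Log-Gases and Random Matrices} (Princeton, NJ: Princeton University Press)

\bibitem{VMB2008} Vivo P, Majumdar S N and Bohigas O 2008 Distributions of conductance and shot noise and associated phase transitions {\it Phys. Rev. Lett.} {\bf 101} 216809

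\bibitem{KSS2009} Khoruzhenko B A, Savin D V and Sommers H-J 2009 Systematic approach to statistics of conductance and shot-noise in chaotic cavities {\it Phys. Rev. B} {\bf 80} 125301

\bibitem{KP2010} Kumar S and Pandey A 2010 Conductance distributions in chaotic mesoscopic cavities {\it J. Phys. A: Math. Theor.} {\bf 43} 285101

\bibitem{Vivo2011} Vivo P 2011 Largest Schmidt eigenvalue of random pure states and conductance distribution in chaotic cavities {\it J. Stat. Mech.} P01022

\bibitem{FK2019} Forrester P J and Kumar S 2019 Recursion scheme for the largest $\beta$-Wishart-Laguerre eigenvalue and Landauer conductance in quantum transport, arXiv:1906.12074

\bibitem{FK2022} Forrester P J and Kumar S 2020 Differential recurrences for the distribution of the trace of the $\beta$-Jacobi ensemble, arXiv:2011.00787

\bibitem{CDHI2022} Celsus A F, Dea\~no A, Huybrechs D and Iserles A, The kissing polynomials and their Hankel determinants, arXiv:1504.07297

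\bibitem{Deano2014} Dea\~no A 2014 Large degree asymptotics of orthogonal polynomials with respect to an oscillatory weight on a bounded interval {\it J. Approx. Theory} {\bf 186} 33

\bibitem{CS2020} Celsus A F and Silva G L F 2019 Supercritical regime for the kissing polynomials, arXiv:1903.00960

\bibitem{Barhoumi2021} Barhoumi A 2021 Strong asymptotics of Jacobi-type kissing polynomials, arXiv:2101.04147

\bibitem{GKL2024} Guionnet A, Kozlowski K and Little A 2024 Asymptotic expansion of the partition function for $\beta$-ensembles with complex potentials, arXiv:2411.10610

\bibitem{Aomoto1987} Aomoto K 1987 Jacobi polynomials associated with Selberg integrals {\it SIAM J. Math. Anal.} {\bf 18} 545

\bibitem{Nagoya2011} Nagoya H 2011 Hypergeometric solutions to Schr\"odinger equations for the quantum Painlev\'e equations {\it J. Math. Phys.} {\bf 52} 083509

\bibitem{Angenent1988} Angenent S 1988 The zero set of a solution of a parabolic equation {\it J. Reine Angew. Math.} {\bf 390} 79

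\bibitem{Majidian2014} Majidian H 2014 On the existence of orthogonal polynomials for oscillatory weights on a bounded interval, arXiv:1404.1551

\bibitem{Evans1989} Evans L C 1989 The perturbed test function method for viscosity solutions of nonlinear PDE {\it Proc. R. Soc. Edinburgh A} {\bf 111} 359

\bibitem{Brion1988} Brion M 1988 Points entiers dans les poly\`edres convexes {\it Ann. Sci. \'Ec. Norm. Sup\'er.} {\bf 21} 653

\end{thebibliography}
\end{document}
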